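\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\Pr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\operatorname{clip}}
\def\header{\vspace{2mm}\noindent}

\begin{document}

\title{Collecting Multidimensional Data with Exact Marginals: The Optimal Local Privacy Budget up to $O(\max_j\epsilon_j)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under local differential privacy (LDP), a user who perturbs $d$ attributes independently, with budgets $\epsilon_1,\dots,\epsilon_d$, spends their sum. She can spend much less by correlating the noise, even if the report on every attribute must keep exactly its original distribution. This paper determines how much she has to spend. For arbitrary pure LDP mechanisms on numeric, categorical or other attributes, we prove that the least total budget is $\Psi(C)$ up to an additive error $K\max_j\epsilon_j$. Here $C$ is the sum of the Shannon capacities of the mechanisms, $\Psi$ is an explicit function, and $K$ is an absolute constant. The estimate holds for every $d$ and all budgets, and the order of the error cannot be improved in general. We then require that every $k$ reports have the same joint distribution as under independent noise. For fixed $k$ and $C$, we identify the limit of the least budget as $\max_j\epsilon_j\to0$, and we approach it with an explicit algorithm that handles the attributes one at a time. As a case study, we give a closed-form coupling for the Piecewise Mechanism.
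\end{abstract}

\section{Introduction}\label{sec:intro}

Local differential privacy (LDP) \cite{KLNRS} lets an aggregator learn statistics from users who do not trust it, and it has been deployed for browser and operating system telemetry \cite{RAPPOR,Ding}. Accurate mechanisms are now available for a single attribute. Examples are the Piecewise Mechanism (PM) and the Hybrid Mechanism (HM) of Wang et al.~\cite{Wang19} for numeric values, and optimized unary encoding (OUE) \cite{OUE} for categorical ones.

Real records have many attributes of mixed types, and one privacy budget must cover all of them. Wang et al.~\cite{Wang19} posed the problem of turning single-attribute mechanisms into a mechanism for such records. Their solution samples a few attributes and divides the budget among them. It attains the optimal order of error for means at high privacy, as does the method of Duchi et al.~\cite{DJW} for numeric tuples. In both cases, the accuracy analysis uses only the distribution of each attribute's report, whereas privacy relies on the dependence between the reports. This suggests a general question. \emph{Given any mechanism for each attribute, what is the least budget with which a user can produce reports that have exactly these distributions?}

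This paper shows that the answer depends, up to a constant multiple of the largest single budget, on only one number. Let the $j$-th mechanism have privacy level $\epsilon_j$ and Shannon capacity $C_j$. Put $\gamma=\max_j\epsilon_j$ and $C=\sum_jC_j$. With $N$ a standard normal variable, define
\begin{equation}\label{eq:psi}
\Psi(C)=\ln\left(1+\frac{\mu}{\E(N-\mu)_+}\right),\qquad \mu=\sqrt{2C}.
\end{equation}
Our main result (Theorem~\ref{thm:main}) is that the least budget $B_1$ satisfies
\[
|B_1-\Psi(C)|\le K\gamma
\]
for an absolute constant $K$. The mechanisms may all be different, and need not be symmetric, unbiased or discrete. The error does not grow with $d$ or $C$, and it vanishes when the individual budgets are small. Thus one formula covers the square-root growth at high privacy, the exact limit at every finite budget, and the linear and logarithmic terms at large budgets.

Second, we study the least budget $B_k$ when every $k$ reports must be distributed as under independent noise. This matters for statistics that involve several attributes, such as covariances. For fixed $k$ and $C$, we prove that $B_k$ converges, as $\gamma\to0$, to the value $\Psi_k(C)$ of a one-dimensional moment problem (Theorem~\ref{thm:online}). An explicit algorithm approaches this limit without looking at future attributes. Table~\ref{tab:main} collects the results.

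The guarantees have limits. The joint law of all $d$ reports is not preserved. We do not optimize $K$. The mechanism in Theorem~\ref{thm:main} comes from an existence proof, and the explicit algorithm of Theorem~\ref{thm:online} requires small $\gamma$.

\begin{table}[t]
\centering
\caption{Main theoretical results. $B_k$ is the least pure LDP budget that preserves all $k$-way marginals, $C$ is the total capacity, and $\gamma=\max_j\epsilon_j$.}\label{tab:main}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.5cm}|l|}
\hline
Setting & Result\\\hline
Any pure LDP mechanisms & $|B_1-\Psi(C)|\le K\gamma$\\\hline
$C\to0$ and $\gamma=o(\sqrt C)$ & $B_1\sim\sqrt{4\pi C}$\\\hline
$d$ copies of a fixed mechanism of capacity $C_1>0$ & $B_1=dC_1+\frac32\ln d+O(1)$\\\hline
$k$ and $C>0$ fixed, $\gamma\to0$ & $B_k\to\Psi_k(C)$, also online\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:one} proves the main result, and Section~\ref{sec:k} treats $k$-way marginals. Section~\ref{sec:pm} works out the case of PM. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes. The appendices prove the one-dimensional estimates.

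\section{Preliminaries}\label{sec:prelim}

A user holds a tuple $x=(x_1,\dots,x_d)\in\mathcal X_1\times\dots\times\mathcal X_d$. A \emph{mechanism} $Q$ is a Markov kernel from a measurable input space to a standard Borel output space. We write $Q(x)$ for its output law on input $x$.

\begin{definition}[$\epsilon$-LDP]
A mechanism $Q$ is $\epsilon$-LDP if $Q(x)\le e^\epsilon Q(x')$, as measures, for all inputs $x,x'$. The least such $\epsilon$ is its \emph{privacy level}.
\end{definition}

For each $j$ we are given a mechanism $Q_j$ on $\mathcal X_j$ with finite privacy level $\epsilon_j$. We assume $\gamma=\max_j\epsilon_j>0$, since otherwise there is nothing to prove.

\begin{definition}[$k$-exactness]
A mechanism $M$ that maps $x$ to $(Z_1,\dots,Z_d)$ is \emph{$k$-exact} if, for every $x$ and every set $S$ of at most $k$ attributes, $(Z_j)_{j\in S}$ has law $\bigotimes_{j\in S}Q_j(x_j)$. We denote by $B_k$ the infimum of the privacy levels of $k$-exact mechanisms.
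\end{definition}

Privacy here protects the entire tuple. Different users randomize independently. Hence, under a $k$-exact mechanism, any estimator that reads the reports on at most $k$ attributes has the same distribution as under independent noise.

The \emph{capacity} $C_j$ is the supremum of the mutual information, in nats, between the input and output of $Q_j$, over finitely supported input laws. Clearly $C_j\le\epsilon_j$. We use two known results.

\begin{fact}[Kemperman \cite{Kemperman}; see also \cite{Nakiboglu}]\label{fact:center}
If $Q_j$ has finite capacity, there is a law $R_j$ with $\KL(Q_j(x)\|R_j)\le C_j$ for all $x$. For any input laws whose mutual information tends to $C_j$, the output laws converge to $R_j$ in total variation.
\end{fact}

Since $R_j$ is a limit of mixtures of the laws $Q_j(x')$, the density $q_j(\cdot\mid x)$ of $Q_j(x)$ with respect to $R_j$ can be taken in $[e^{-\gamma},e^\gamma]$. We write $R=\bigotimes_jR_j$.

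\begin{fact}[Berry--Esseen bounds \cite{Shevtsova,Goldstein}]\label{fact:be}
Let $Y$ be a sum of independent variables, each within $\beta$ of its mean, and let $\sigma^2=\Var Y>0$. The distribution function of $Y$ differs from the normal one with the same mean and variance by at most $\beta/\sigma$ uniformly, and by at most $\beta$ in $L^1(\mathbb R)$.
\end{fact}

Unless stated otherwise, $K$ and the constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. We write $y_+=\max(y,0)$ and $y_-=(-y)_+$. For $\mu=\sqrt{2C}$, let
\[
T(\mu)=\E(N-\mu)_+,\qquad g(C)=\mu/T(\mu),
\]
so that $\Psi=\ln(1+g)$ is continuous and strictly increasing. The usual normal tail estimates give, for all $C\ge0$,
\begin{equation}\label{eq:tails}
\begin{gathered}
\Pr[N>\mu]\asymp\frac{e^{-C}}{1+\mu},\qquad T(\mu)\asymp\frac{e^{-C}}{(1+\mu)^2},\\
g(C)\asymp\mu(1+\mu)^2e^C .
\end{gathered}
\end{equation}
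In particular,
\begin{equation}\label{eq:large}
\Psi(C)=C+\tfrac32\ln(1+C)+O(1),
\end{equation}
and, for $C>0$,
\begin{equation}\label{eq:small}
(1+1/\mu)\min\{1,g(C)\}\lesssim1 .
\end{equation}
The derivative of $\Psi$ with respect to $\mu$ is
\[
\frac{1+\mu\Pr[N>\mu]/T(\mu)}{\mu+T(\mu)}\lesssim1+\mu .
\]
Therefore, for $s\ge0$,
\begin{equation}\label{eq:modulus}
\Psi(C+s)-\Psi(C)\lesssim\sqrt s+s .
\end{equation}

\section{Collecting Attributes with Exact Marginals}\label{sec:one}

Section~\ref{sec:existing} recalls the known constructions, and Section~\ref{sec:law} states the main result. Sections~\ref{sec:lower} and~\ref{sec:upper} prove its two directions.

\subsection{Existing Solutions}\label{sec:existing}

\header\textbf{Independent noise.} Running the $Q_j$ independently is $d$-exact, and its privacy level is $\sum_j\epsilon_j$. Advanced composition \cite{DRV,KOV} gives a smaller bound only by passing to approximate privacy.

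\header\textbf{Attribute sampling.} In \cite{Wang19}, a user picks $m$ attributes at random and perturbs each with budget $\epsilon/m$. This is a $1$-exact mechanism for particular $Q_j$, which answer with probability $m/d$ and are silent otherwise.

\header\textbf{Correlated binary reports.} Duchi et al.~\cite{DJW} draw a vector of signs with a bias towards a halfspace that depends on the input. Bun et al.~\cite{BNS} and Ohrimenko et al.~\cite{OWW} modify a product of randomized responses on its atypical outputs. At high privacy, these methods obtain pure LDP with a budget that grows like $\sqrt d$.

\header\textbf{Deficiencies of existing solutions.} Independent noise works for all mechanisms but is expensive. The other methods are cheap, but each produces its own special marginals. They do not tell us what a prescribed list of mechanisms costs.

\subsection{The Composition Law}\label{sec:law}

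\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, for every $d$ and all mechanisms $Q_1,\dots,Q_d$ with finite privacy levels,
\[
\Big|B_1-\Psi\Big(\sum_jC_j\Big)\Big|\le K\max_j\epsilon_j .
\]
\end{theorem}

The second and third rows of Table~\ref{tab:main} follow from $T(0)=1/\sqrt{2\pi}$ and from \eqref{eq:large}. In the third row, the $O(1)$ term depends on the fixed mechanism. Since $B_1\ge\gamma$ and $\Psi(C)\asymp\sqrt C+C$, we also obtain, in all cases,
\[
B_1\asymp\gamma+\sqrt C+C .
\]

The error term cannot be replaced by $K'\gamma$ with $K'<1$. Indeed, take $d=1$ and randomized response on $m$ values at level $\gamma$. Then $B_1=\gamma$, while the capacity tends to $0$ as $m\to\infty$.

The theorem also tells us what budget each attribute can receive when nothing else is known about its mechanism.

\begin{corollary}\label{cor:split}
Fix $\epsilon>0$, and let $\mu_\epsilon>0$ solve $\Psi(\mu_\epsilon^2/2)=\epsilon$. If $0<c<2\mu_\epsilon$ and $d$ is large enough, then any $d$ mechanisms with privacy levels at most $c/\sqrt d$ have $B_1<\epsilon$. This fails for every $c>2\mu_\epsilon$.
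\end{corollary}

\begin{proof}
Given an output of $Q_j$, the logarithm $\ell$ of the ratio of posterior to prior ranges over an interval of length $\epsilon_j$. Hoeffding's lemma under the posterior gives
\[
0=\ln\E e^{-\ell}\le-\E\ell+\epsilon_j^2/8 .
\]
Averaging over outputs gives $C_j\le\epsilon_j^2/8$, so $C\le c^2/8$. Binary randomized response has capacity $(1+o(1))\epsilon_j^2/8$ as $\epsilon_j\to0$. Both claims now follow from Theorem~\ref{thm:main}.
\end{proof}

Both directions of Theorem~\ref{thm:main} reduce to statements about sums of bounded log-likelihood ratios.

\begin{definition}[Score]
A \emph{$\Delta$-score} is a finite sum $L=\sum_j\ell_j$ of independent variables with $|\ell_j|\le\Delta$ and $\E e^{\ell_j}=1$. Its \emph{divergence} is $D=\E[Le^L]=\sum_j\E[\ell_je^{\ell_j}]$. We write $L_{-j}=L-\ell_j$.
\end{definition}

\subsection{The Lower Bound}\label{sec:lower}

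Let $M$ be $\epsilon$-LDP, let $X$ have a finitely supported law $\pi$, and let $Z\sim M(X)$ have law $\nu$. Let $p(z\mid x)$ be the density of $M(x)$ with respect to $\nu$, and let $p_0(z)$ be its minimum over the support of $\pi$. For $\nu$-almost every $z$,
\begin{equation}\label{eq:floor}
e^{-\epsilon}\le p_0(z)\le1,\qquad p_0(z)\le p(z\mid x)\le e^\epsilon p_0(z).
\end{equation}
Suppose that $S$ is bounded and $\E S(X,Z)=0$. Then
\[
0\le\int p_0(z)\big[e^\epsilon\E_\pi S(\cdot,z)_+-\E_\pi S(\cdot,z)_-\big]\,d\nu(z).
\]
Hence, on a set of $z$ of positive measure,
\begin{equation}\label{eq:test}
e^\epsilon\,\E_\pi S(\cdot,z)_+\ge\E_\pi S(\cdot,z)_- .
\end{equation}
We apply this to the information density, using the next lemma.

\begin{lemma}\label{lem:lower}
Let $L$ be a $\Delta$-score and $c>0$. If $e^\epsilon\E(L-c)_+\ge\E(L-c)_-$, then $\epsilon\ge\Psi(c)-K\Delta$.
\end{lemma}

The proof is in Appendix~\ref{app:lower}. No relation between $c$ and the divergence of $L$ is assumed. This is essential, because we have no control over which $z$ satisfies \eqref{eq:test}.

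\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Assume $C>0$, and let $M$ be $1$-exact and $\epsilon$-LDP. Choose finitely supported laws $\pi_j$ whose mutual informations have sum $c>0$, and put $\pi=\bigotimes_j\pi_j$.

Let $e^{\ell_j(x_j,z_j)}$ be the density of $Q_j(x_j)$ with respect to the output law under $\pi_j$. Choose versions such that $|\ell_j|\le\gamma$ and $\E_{\pi_j}e^{\ell_j(\cdot,z_j)}=1$ for every $z_j$. For each fixed $z$, the sum $L(\cdot,z)=\sum_j\ell_j(\cdot,z_j)$ is then a $\gamma$-score under $\pi$.

By $1$-exactness, $\E L(X,Z)=c$. Inequality \eqref{eq:test} with $S=L-c$, followed by Lemma~\ref{lem:lower}, gives $\epsilon\ge\Psi(c)-K\gamma$. Finally let $c\to C$.
\end{proof}

\subsection{The Upper Bound}\label{sec:upper}

For each input $x$, we seek a density with respect to $R$ that has the required marginals and lies in an interval $[a,b]$ independent of $x$. The resulting mechanism is $\ln(b/a)$-LDP.

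A natural candidate is high where the log-likelihood ratio exceeds a threshold and low elsewhere. Its marginals, however, are only approximately correct. We obtain exact marginals by a separation argument. It needs just one inequality for the mean of a score, and crude control of the marginals where a summand is extreme. The next lemma supplies both.

\begin{lemma}\label{lem:profile}
For all $\gamma>0$ and $C\ge0$, there are numbers $\Delta,D>0$ and $0<a<b$ with $\ln(b/a)\le\Psi(C)+K\gamma$ and the following property. For every $\Delta$-score $L$ of divergence $D$, there is a measurable $F:\mathbb R\to[a,b]$ such that
\begin{enumerate}
\item[(i)] $\E F(L)=1$ and $\E[F(L)L]\ge C$;
\item[(ii)] each function $F_j(y)=\E F(L_{-j}+y)$ satisfies $F_j(\Delta)\ge e^\gamma$ and $F_j(-\Delta)\le e^{-\gamma}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:profile}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
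Take $\Delta,D,a,b$ from Lemma~\ref{lem:profile}. They do not depend on the input. Fix $x$, write $q_j=q_j(\cdot\mid x_j)$, and take expectations under $R$. By Fact~\ref{fact:center},
\begin{equation}\label{eq:q}
e^{-\gamma}\le q_j\le e^\gamma,\qquad\sum_j\E[q_j\ln q_j]\le C .
\end{equation}

\emph{Step 1: separation.} Let $\mathcal F=\{f\in L^2(R):a\le f\le b\}$ and $\mathcal Mf=(\E[f\mid z_j])_j$. The set $\mathcal M\mathcal F$ is convex and weakly compact in $\bigoplus_jL^2(R_j)$. Suppose that it does not contain $q=(q_j)_j$. Then there are $\phi_j\in L^2(R_j)$ such that
\[
\sum_j\E[(f-q_j)\phi_j]\le-1\qquad\text{for all }f\in\mathcal F .
\]
Append $m$ auxiliary coordinates that are independent fair signs, where $m$ is chosen below. On these coordinates put $q_j=1$ and $\phi_j(z_j)=z_j/(2m)$. Averaging over the signs preserves the bounds $a$ and $b$, and the new $\phi_j$ have a sum of absolute value at most $1/2$. So every probability density $f$ with values in $[a,b]$ on the enlarged space satisfies
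\begin{equation}\label{eq:sep}
\sum_j\E[(f-q_j)\phi_j]\le-\tfrac12 .
\end{equation}
From now on, sums include the auxiliary coordinates. Note that \eqref{eq:q} still holds.

\emph{Step 2: a score adapted to $\phi$.} Let $\clip$ denote truncation to $[-\Delta,\Delta]$. For $\lambda\ge0$, put
\[
\ell_j^\lambda=\clip(\lambda\phi_j-c_j(\lambda)),
\]
with $c_j(\lambda)$ chosen so that $\E e^{\ell_j^\lambda}=1$. Such a constant exists, because this expectation decreases continuously from $e^\Delta$ to $e^{-\Delta}$ as $c_j$ increases.

The function $e^{\ell_j^\lambda}$ is continuous in $\lambda$ in the $L^1$ norm. To see this, let $\ell'=\clip(\lambda'\phi_j-c_j(\lambda))$. Then
\[
\|e^{\ell'}-e^{\ell_j^\lambda}\|_1\le e^\Delta|\lambda-\lambda'|\,\E|\phi_j| .
\]
The difference $e^{\ell_j^{\lambda'}}-e^{\ell'}$ has constant sign, so its norm is $|1-\E e^{\ell'}|$, which obeys the same bound.

It follows that the divergence of $\sum_j\ell_j^\lambda$ is continuous in $\lambda$. It vanishes at $\lambda=0$. At $\lambda=m\Delta$, each auxiliary summand equals $\Delta z_j/2-\ln\cosh(\Delta/2)$, and contributes a positive amount independent of $m$. All other contributions are nonnegative. For large $m$, therefore, some $\lambda>0$ gives a $\Delta$-score $L=\sum_j\ell_j$ of divergence exactly $D$.

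\emph{Step 3: contradiction.} Let $f=F(L)$ be given by Lemma~\ref{lem:profile}, so that $\E[f\mid z_j]=F_j(\ell_j)$. Write
\[
\lambda\phi_j=c_j(\lambda)+\ell_j+r_j .
\]
The remainder $r_j$ is positive only where $\ell_j=\Delta$, and negative only where $\ell_j=-\Delta$. By (ii) and \eqref{eq:q}, we have $(F_j(\ell_j)-q_j)r_j\ge0$ pointwise. The constants $c_j(\lambda)$ contribute nothing, as $\E f=\E q_j=1$. Finally, $\E[q_j\ell_j]\le\E[q_j\ln q_j]$ by the nonnegativity of relative entropy. Together with (i), these facts give
\[
\lambda\sum_j\E[(f-q_j)\phi_j]\ge\E[fL]-\sum_j\E[q_j\ell_j]\ge0 .
\]
This contradicts \eqref{eq:sep}. Hence some $f_x\in\mathcal F$ has $\mathcal Mf_x=q$.

\emph{Step 4: the mechanism.} Choose the solution $f_x$ of least $L^2$ norm. It is the weak limit, as $n\to\infty$, of the minimizer over $\mathcal F$ of $\|f\|^2+n\|\mathcal Mf-q\|^2$. Each minimizer is continuous in $q$, and $q$ is measurable in $x$. Thus $M(x)=f_xR$ is a Markov kernel. It is $1$-exact and $\ln(b/a)$-LDP.
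\end{proof}

\section{Collecting Attributes Online with Exact $k$-Way Marginals}\label{sec:k}

We now strengthen the requirements in two ways. Every $k$ reports must look independent, and the mechanism must be \emph{online}: it releases $Z_j$ before it reads $x_{j+1}$. The tuple and the mechanisms $Q_j$ are fixed in advance, and do not depend on earlier reports.

\subsection{The Limiting Budget}

For $C_0>0$ and $\mu=\sqrt{2C_0}$, let $\Psi_k(C_0)$ be the infimum of $\ln(b/a)$ over all $0<a\le b$ and measurable $F:\mathbb R\to[a,b]$ with
\begin{equation}\label{eq:moments}
\E[F(N)N^m]=\E(N+\mu)^m,\qquad m=0,\dots,k .
\end{equation}
This is a form of Markov's moment problem \cite{KN}.

We have $\Psi_1=\Psi$. Indeed, \eqref{eq:moments} with $k=1$ forces
\[
0=\E[F(N)(N-\mu)]\le bT(\mu)-a(T(\mu)+\mu),
\]
and equality holds for a function with two values and a jump at $\mu$.

\begin{theorem}\label{thm:online}
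Fix $k\ge1$, $C_0>0$ and $\xi>0$. There is $\gamma_1>0$ such that the following holds for every $d$ and all $Q_1,\dots,Q_d$ with $\gamma\le\gamma_1$.
\begin{enumerate}
\item[(a)] If $C\le C_0$, then Algorithm~\ref{alg:online} is online, $k$-exact, and $(\Psi_k(C_0)+\xi)$-LDP.
\item[(b)] If $C\ge C_0$, then $B_k\ge\Psi_k(C_0)-\xi$.
\end{enumerate}
\end{theorem}

Part (b) covers offline mechanisms too. So, in this limit, seeing the whole tuple in advance saves no budget. In the rest of this section, implicit constants may depend on $k$, $C_0$ and $\xi$, but on nothing else.

\subsection{The Online Mechanism}

The following lemma, proved in Appendix~\ref{app:trig}, puts a nearly optimal $F$ in a form suited to products.

\begin{lemma}\label{lem:trig}
The value $\Psi_k(C_0)$ is finite. Moreover, there are $0<a\le1\le b$ with $\ln(b/a)\le\Psi_k(C_0)+\xi/2$, a finite set $\Omega\subset\mathbb R$, and complex numbers $\alpha_\omega$ such that
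\begin{equation}\label{eq:alpha}
\sum_{\omega\in\Omega}\alpha_\omega=0,\qquad\sum_{\omega\in\Omega}\alpha_\omega(i\omega)^m=1\quad(1\le m\le k),
\end{equation}
and such that
\[
H(y,v)=1+\sum_{\omega\in\Omega}\alpha_\omega e^{i\omega y+\omega^2v/2}
\]
lies in $[a,b]$ for all $y\in\mathbb R$ and $0\le v\le2C_0$.
\end{lemma}

Let $\theta>0$ be a small constant, to be chosen, and assume $\gamma\le\theta^3$. For $\omega\in\Omega$ and $n,n'\in\{0,\dots,k\}$, set
\[
r_{\omega,n}=\frac{\omega^2}2+\theta+\frac{in}\theta,\qquad
\lambda_{\omega,n}=\prod_{n'\ne n}\frac{r_{\omega,n'}}{r_{\omega,n'}-r_{\omega,n}} .
\]
By Lagrange interpolation, every polynomial $P$ of degree at most $k$ satisfies
\begin{equation}\label{eq:lagrange}
\sum_n\lambda_{\omega,n}P(r_{\omega,n})=P(0).
\end{equation}
Put $u_j(z_j)=q_j(z_j\mid x_j)-1$ and $v_j=\E_{R_j}u_j^2$. Define
\begin{align}
W_{\omega,n}&=\prod_{j=1}^d\big(1+i\omega u_j+r_{\omega,n}(v_j-u_j^2)\big),\label{eq:W}\\
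f_x&=1+\operatorname{Re}\sum_{\omega,n}\alpha_\omega\lambda_{\omega,n}W_{\omega,n}.\label{eq:f}
\end{align}
Algorithm~\ref{alg:online} samples from $f_xR$, one coordinate at a time.

The idea is as follows. Independent noise has density $\prod_j(1+u_j)$, which can be very large or very small. With imaginary coefficients, the factors mostly rotate the product instead of rescaling it, as in the complex Riesz products of Salem and Zygmund \cite{SZ}. The terms $v_j-u_j^2$ cancel the remaining growth. Interpolation then removes their effect on the $k$-way marginals.

\begin{algorithm}[t]
\caption{Online Collection with Exact $k$-Way Marginals.}\label{alg:online}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{values $x_1,\dots,x_d$, one at a time.}
\Output{reports $z_1,\dots,z_d$, one at a time.}
Set $w_{\omega,n}=\alpha_\omega\lambda_{\omega,n}$ for all $\omega,n$\;
\For{$j=1,\dots,d$}{
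Read $x_j$ and compute $v_j$\;
\Repeat{$z$ is accepted}{
Draw $z\sim R_j$ and set $u=q_j(z\mid x_j)-1$\;
$w'_{\omega,n}=w_{\omega,n}\big(1+i\omega u+r_{\omega,n}(v_j-u^2)\big)$ for all $\omega,n$\;
Accept $z$ with probability $\big(1+\operatorname{Re}\sum_{\omega,n}w'_{\omega,n}\big)/(2b)$\;
}
Release $z_j=z$ and set $w=w'$\;
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:online}(a)]
\emph{Marginals.} Each factor in \eqref{eq:W} has mean one under $R_j$. For $|S|\le k$, conditioning on $(z_j)_{j\in S}$ therefore leaves only the factors with $j\in S$. Their product is a polynomial of degree at most $k$ in $r_{\omega,n}$. By \eqref{eq:lagrange} and then \eqref{eq:alpha},
\begin{align*}
\E_R[f_x\mid(z_j)_{j\in S}]&=1+\operatorname{Re}\sum_\omega\alpha_\omega\prod_{j\in S}(1+i\omega u_j)\\
&=\prod_{j\in S}(1+u_j).
\end{align*}

\emph{Range.} Let $U=\sum_ju_j$, $Y=\sum_ju_j^2$ and $V=\sum_jv_j$. The second derivative of $q\ln q$ is $1/q$, so any probability density $q$ with values in $[e^{-\gamma},e^\gamma]$ satisfies
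\begin{equation}\label{eq:chi}
e^{-\gamma}\E(q-1)^2\le2\E[q\ln q]\le e^\gamma\E(q-1)^2 .
\end{equation}
Hence $V\le2e^\gamma C_0$. We also have $|u_j|\le2\theta^3$, $v_j\le4\theta^6$ and $|r_{\omega,n}|=O(1/\theta)$. For small $\theta$, the logarithm of the $j$-th factor in \eqref{eq:W} is thus
\[
i\omega u_j+r_{\omega,n}(v_j-u_j^2)+\tfrac12\omega^2u_j^2+O\big(\theta^2(u_j^2+v_j)\big).
\]
Summing over $j$, we obtain, uniformly in $x$ and $z$,
\[
W_{\omega,n}=e^{i\omega U+\omega^2V/2}\,e^{(\theta+in/\theta)(V-Y)}\,e^{O(\theta^2(V+Y))}.
\]
Put $\Lambda=e^{\theta(V-Y)}$, so that $0<\Lambda\le1+O(\theta)$. For small $\theta$, the last display gives $|W_{\omega,n}|=O(1)$ and
\[
\big|W_{\omega,0}-\Lambda e^{i\omega U+\omega^2V/2}\big|\lesssim\theta^2(1+Y)e^{-\theta Y/2}\lesssim\theta .
\]
Directly from their definition, $\lambda_{\omega,0}=1+O(\theta)$ and $\lambda_{\omega,n}=O(\theta)$ for $n\ge1$. Consequently,
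\[
f_x=1+\Lambda\,(H(U,V)-1)+O(\theta).
\]
Now $H(U,V)$ is within $O(\gamma)$ of $[a,b]$, and $1\in[a,b]$. So $f_x$ is within $O(\theta)$ of $[a,b]$. We fix $\theta$ so small that all $f_x$ take values in one interval $[a',b']\subset[a/2,2b]$ with $\ln(b'/a')\le\Psi_k(C_0)+\xi$. Then $x\mapsto f_xR$ is $k$-exact and has the stated privacy.

\emph{Sampling.} Let $f^{(j)}=\E_R[f_x\mid z_1,\dots,z_j]$. It is obtained by ending the products in \eqref{eq:W} at $j$. Hence it depends only on $x_1,\dots,x_j$, and it lies in $[a',b']$. In round $j$, the algorithm draws from the density $f^{(j)}/f^{(j-1)}$ with respect to $R_j$. These ratios multiply to $f_x$, because $f^{(0)}=1$.
\end{proof}

Each proposal is accepted with probability at least $a/(4b)$. The algorithm therefore uses $O(d)$ arithmetic operations, draws from the $R_j$, and evaluations of $q_j$ and $v_j$ in expectation.

\subsection{The Matching Lower Bound}

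\begin{proof}[Proof of Theorem~\ref{thm:online}(b)]
For $k=1$, use Theorem~\ref{thm:main}. Let $k\ge2$. It suffices to consider a sequence of instances with $\gamma\to0$ and $C\ge C_0$, each having a $k$-exact $\epsilon$-LDP mechanism for one fixed $\epsilon$, and to show that $\epsilon\ge\Psi_k(C_0)$.

Choose finitely supported $\pi_j$ whose mutual informations have a sum tending to $C_0$. This is possible because $C_j\le\gamma$, and we may use point masses on surplus attributes. In the notation of Section~\ref{sec:lower}, put
\[
u_j=e^{\ell_j}-1,\quad U=\sum_ju_j,\quad V(z)=\sum_j\E_{\pi_j}u_j(\cdot,z_j)^2 .
\]
Let $\chi_j$ be the mean of the $j$-th summand of $V(Z)$. By \eqref{eq:chi}, $\sum_j\chi_j\to\mu^2=2C_0$.

The pairs $(X_j,Z_j)$ are $k$-wise independent. The variable $u_j(X_j,Z_j)$ is bounded by $2\gamma$, and has mean $\chi_j$ and variance $\chi_j(1+O(\gamma))$. If these variables were fully independent, each cumulant of their sum of order at least three would be $O(\gamma)$. Moments of order at most $k$ are unaffected by the difference, so
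\begin{equation}\label{eq:momlim}
\E\,U(X,Z)^m\to\E(\mu^2+\mu N)^m\qquad(m\le k).
\end{equation}

The summands of $V(Z)$ are $k$-wise independent and lie in $[0,4\gamma^2]$. Hence $V(Z)\to\mu^2$ in probability by Chebyshev's inequality, and $\E V(Z)^k\le(\sum_j\chi_j+4k\gamma^2)^k$.

For fixed $z$, the variable $U(\cdot,z)$ is a sum of independent centered variables under $\pi$, with variance $V(z)$. Expanding its moment of order $2k$ gives $\E_\pi U(\cdot,z)^{2k}\lesssim(V(z)+\gamma^2)^k$. By \eqref{eq:floor}, the moments $\E\,U(X,Z)^{2k}$ are therefore bounded. Pass to a subsequence along which $U(X,Z)/\mu$ converges in law and $\int p_0\,d\nu\to a\ge e^{-\epsilon}$. By uniform integrability and \eqref{eq:momlim}, the limit law has the same first $k$ moments as $N+\mu$.

Let $\psi\ge0$ be bounded and Lipschitz. By Fact~\ref{fact:be}, $\E_\pi\psi(U(\cdot,z)/\mu)\to\E\psi(N)$ in $\nu$-probability. By \eqref{eq:floor}, the limit of $\E\psi(U(X,Z)/\mu)$ lies between $a\E\psi(N)$ and $ae^\epsilon\E\psi(N)$. So the limit law has a density $F$ with values in $[a,ae^\epsilon]$ with respect to the law of $N$. This $F$ satisfies \eqref{eq:moments}, and hence $\Psi_k(C_0)\le\epsilon$.
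\end{proof}

\section{Case Study: The Piecewise Mechanism}\label{sec:pm}

For PM \cite{Wang19} with budget $\epsilon_0$, put $p=1/(e^{\epsilon_0/2}+1)$. Each input determines a window that occupies a fraction $p$ of the output interval. As the input moves across $[-1,1]$, the window slides from one end of this interval to the other. The report is uniform on the window with probability $1-p$, and uniform on its complement otherwise.

\begin{lemma}\label{lem:pm}
Let $J$ be binomial with parameters $d$ and $p$, and let $h=d(1-p)$. For $d$ copies of PM with budget $\epsilon_0>0$,
\[
B_1\le\ln\frac{\E(J-h)_-}{\E(J-h)_+},
\]
with equality whenever $e^{\epsilon_0/2}$ is an integer.
\end{lemma}

\begin{proof}
Call the right side $\epsilon$. It is positive because $h>\E J$. Let $J(x,z)$ count the $j$ for which $z_j$ lies in the window of $x_j$. For uniform $z$, this count is binomial for every $x$.

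Give $z$ a density proportional to $e^\epsilon$ if $J(x,z)>h$, and to $1$ otherwise. The normalizing constant does not depend on $x$, so the mechanism is $\epsilon$-LDP. By the choice of $\epsilon$, the count has mean $h$. By symmetry, each report falls in its window with probability $1-p$, and it is uniform both inside and outside the window. The mechanism is thus $1$-exact.

If $1/p$ is an integer, there are $1/p$ inputs whose windows tile the output interval. Let each $\pi_j$ be uniform on them. Then $J(\cdot,z)$ is binomial under $\pi$ for $\nu$-almost every $z$, and \eqref{eq:test} with $S=J-h$ gives the reverse inequality.
\end{proof}

For $\epsilon_0=\ln4$, every output law has relative entropy $(\ln2)/3$ from the uniform law, and the three tiling inputs attain this value as mutual information. So this is the capacity. Table~\ref{tab:pm} compares the exact optimum with our general formula. In these cases the gap is below $\epsilon_0/4$.

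\begin{table}[t]
\centering
\caption{Total budget for $d$ copies of PM with $\epsilon_0=\ln4$, evaluated from the formulas.}\label{tab:pm}
\begin{tabular}{|c|c|c|c|}
\hline
$d$ & Independent noise & $B_1$ (Lemma~\ref{lem:pm}) & $\Psi(C)$\\\hline
3 & 4.16 & 3.33 & 3.05\\\hline
6 & 8.32 & 4.66 & 4.44\\\hline
15 & 20.79 & 7.76 & 7.60\\\hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

Our question comes from the extension of single-attribute mechanisms to mixed records in Wang et al.~\cite{Wang19}. For one numeric attribute, Baek et al.~\cite{Baek} compute mechanisms with certified near-optimal variance, and Park et al.~\cite{Park} find the exact optimum for $\epsilon\le0.712$. Such mechanisms can serve as the $Q_j$ here.

The closest earlier result is that of Bun et al.~\cite{BNS}. They approximate a composition of binary randomized responses by a pure LDP mechanism whose budget scales as in advanced composition, and they suggest that this may extend to more general mechanisms. Ohrimenko et al.~\cite{OWW} adapt the construction to online binary data, with marginal bias $\Omega(\epsilon/\sqrt d)$. The guarantee in \cite{BNS} is approximate but concerns the full joint law. Ours is exact on marginals, holds for arbitrary mechanisms, and has a matching lower bound for each instance.

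For independent noise, Kairouz et al.~\cite{KOV} give the optimal composition theorem, and Dong et al.~\cite{DRS} prove a central limit theorem with a Berry--Esseen rate. The limit there is the Gaussian mechanism, which has no finite pure privacy level. Theorem~\ref{thm:main} is a counterpart for optimally coupled noise and pure privacy.

Several of our ingredients have precedents. Densities with two levels are central to extremal mechanisms \cite{KOVext} and to PrivUnit \cite{Bhowmick}. The thresholded normal density behind \eqref{eq:psi} is the one in PrivUnitG of Asi et al.~\cite{AFT}, who prove the optimality of PrivUnit for unbiased estimation of unit vectors. The construction in Lemma~\ref{lem:pm} follows the hypercube mechanism of \cite{Bhowmick}. Adding up information over independent coordinates is a standard route to LDP lower bounds \cite{DR}. Our appendices combine a change of measure with the Berry--Esseen theorem, as in finite-blocklength coding \cite{PPV}. Couplings with bounded density are studied in constrained optimal transport \cite{KM}.

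Dependence has also been used in other models. Pathegama et al.~\cite{Pathegama} correlate noise across users, and Asoodeh \cite{Asoodeh} studies its role when one user releases several samples from a private distribution. In our setting, the dependence is only between one user's reports on different attributes.

\section{Conclusion}\label{sec:concl}

We have shown that the least pure LDP budget for reports with prescribed marginals is an explicit function of their total capacity, up to a constant multiple of the largest single budget. For fixed $k$ and fixed total capacity, we have also found the limiting budget for exact $k$-way marginals as the single budgets tend to zero, and an online algorithm that approaches it. It remains open to find the best constant in Theorem~\ref{thm:main}, and to attain its bound with an efficient sampler in all regimes.

\appendices

\section{Estimates for Scores}\label{app:scores}

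Let $L$ be a $\Delta$-score of divergence $D>0$. Write $\tP$ and $\tE$ for the probability and expectation obtained by weighting with $e^L$. The $\ell_j$ remain independent under $\tP$, and $\tE L=D$. Put $D'=-\E L$, and let $\sigma^2$ be the variance of $L$ under $\tP$.

We use the function $h(y)=y_+e^{-y}$. It satisfies $0\le h\le1$, $|h'|\le1$, $\int h=1$ and $\int|h'|\le1$, and
\begin{equation}\label{eq:tilt}
\E(L-c)_+=e^{-c}\,\tE h(L-c).
\end{equation}

\begin{lemma}\label{lem:scores}
Let $\eta=40\Delta$.
\begin{enumerate}
\item[(a)] Both $D'/D$ and $\sigma^2/(2D)$ lie in $[e^{-6\Delta},e^{6\Delta}]$. Also $0\le-\E\ell_j\le e^\Delta\Delta^2/2$.
\item[(b)] For all $j$ and $|y|\le\Delta$,
\[
\tP[\,|L_{-j}+y-D|\le\eta\,]\asymp\frac\eta{\eta+\sigma}.
\]
The same estimate holds for $\tP[\,|L-D|\le\eta\,]$.
\item[(c)] Let $\Delta\le1$, and let $G$ be normal with mean $-D$ and variance $2D$. For every real $c$,
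\begin{align*}
|\E(L-c)_+-\E(G-c)_+|&\lesssim\Delta e^{-c}/(1+\sqrt D),\\
|\Pr[L>c]-\Pr[G>c]|&\lesssim\Delta e^{-c}/\sqrt D .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider one summand $\ell$. Its contributions to $D$ and $D'$ are $\E[\ell e^\ell-e^\ell+1]$ and $\E[e^\ell-1-\ell]$. Each is within a factor $e^\Delta$ of $\E\ell^2/2$. Its variance under $\tP$ is at most $e^\Delta\E\ell^2$, and at least
\[
e^{-\Delta}\Var\ell\ge e^{-3\Delta}\Var e^\ell=e^{-3\Delta}\E(e^\ell-1)^2\ge e^{-5\Delta}\E\ell^2 .
\]
Summing over $j$ proves (a).

(b) Under $\tP$, the variable $L_{-j}+y$ has mean within $2\Delta=0.05\eta$ of $D$. Its standard deviation $s$ lies in $[\sigma-\Delta,\sigma]$, so $\eta+s\asymp\eta+\sigma$. If $s\le\eta/2$, Chebyshev's inequality shows that the probability is at least $0.7$.

If $s>\eta/2$, the corresponding normal probability is at most $0.8\eta/s$. By concavity, it is at least
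\[
\Pr[\,|N|\le0.95\eta/s\,]\ge\frac\eta{2s}\Pr[\,|N|\le1.9\,]\ge0.47\,\frac\eta s .
\]
By Fact~\ref{fact:be}, the error of the normal approximation is at most $4\Delta/s=0.1\eta/s$. This proves the first claim. Averaging over $y=\ell_j$ proves the second.

(c) Identity \eqref{eq:tilt} also holds for $G$, whose tilted law is normal with mean $D$ and variance $2D$. By Fact~\ref{fact:be} and integration by parts, replacing $L$ in $\tE h(L-c)$ by a normal variable with mean $D$ and variance $\sigma^2$ costs at most $2\Delta\min(1,1/\sigma)$.

Next change the standard deviation from $\sigma$ to $\sqrt{2D}$. By (a), the logarithm of their ratio is $O(\Delta)$. The cost is $O(\Delta\sigma)$, since $h$ is Lipschitz. It is also $O(\Delta/\sigma)$, since the two densities differ uniformly by that amount and $\int h=1$. This proves the first bound.

For the second bound, use $e^{-y}\mathbf 1\{y>0\}$ in place of $h$. This function has total variation $2$ and integral $1$, so each step costs $O(\Delta/\sigma)$.
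\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

The hypothesis rules out $L=0$, so $D>0$. Put $\mu=\sqrt{2c}$, $g=g(c)$, and
\[
\tau=\frac{g\,\E(L-c)_+}{c+D'} .
\]
Since $\E(L-c)_-=\E(L-c)_++c+D'$, the hypothesis says that $\tau>0$ and $e^\epsilon\ge1+g/\tau$. In particular, a bound $\tau\le e^{K\Delta}$ is sufficient. Let $c_0\ge1$ be a large absolute constant.

\emph{Case 1: $c>c_0$ and $D\le c/2$.} By \eqref{eq:tilt}, Chebyshev's inequality and Lemma~\ref{lem:scores}(a),
\[
\E(L-c)_+\le4e^{-c}\sigma^2/c^2\le4e^{6\Delta-c}/c .
\]
By \eqref{eq:tails}, $\tau\lesssim e^{6\Delta}/\sqrt c$. We choose $c_0$ so that this implies $\tau\le e^{6\Delta}$.

In the remaining cases, either $c\le c_0$ or $D>c/2$. Hence $1+\sqrt D\gtrsim1+\mu$.

\emph{Case 2: $\Delta>1$.} If $c\le c_0$, then $\Psi(c)\lesssim\Delta$ and there is nothing to prove. Otherwise $\sigma^2\ge e^{-6\Delta}c$, and Fact~\ref{fact:be} gives $\tE h(L-c)\le(1+2\Delta)/\sigma$. By \eqref{eq:tails} and \eqref{eq:tilt}, we get $\tau\lesssim\Delta e^{3\Delta}$, so $\tau\le e^{K\Delta}$.

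\emph{Case 3: $\Delta\le1$.} Let $s=\sqrt{2D}$ and
\[
t=\frac{c+D}s=\frac{\mu^2+s^2}{2s}\ge\mu .
\]
The function $T(t)/t$ is decreasing, so
\[
\E(G-c)_+=sT(t)=(c+D)\frac{T(t)}t\le\frac{c+D}g .
\]
Lemma~\ref{lem:scores}(c) and \eqref{eq:tails} now give
\[
g\,\E(L-c)_+\le c+D+O(\Delta\mu(1+\mu)).
\]
We have $c+D'\ge\max\{c,\,e^{-6\Delta}(c+D)\}$. Therefore $\tau\le1+\zeta$ with $\zeta=K\Delta(1+1/\mu)$. Finally, by \eqref{eq:small},
\[
e^{\Psi(c)-\epsilon}\le\frac{1+g}{1+g/(1+\zeta)}\le1+\zeta\min(1,g)\le1+O(\Delta).
\]
This proves the lemma.\hfill$\square$

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

Throughout, $\eta=40\Delta$. We distinguish two cases by an absolute constant $\gamma_0$, which is fixed in the first case.

\header\textbf{Case 1: $\gamma\le\gamma_0$.} For constants $K_1\ge1$ and $K_2\ge40$, put
\[
\gamma_0=\frac1{K_1K_2},\quad\Delta=K_1\gamma,\quad D=\max\Big\{C,\frac{(K_2\Delta)^2}2\Big\}.
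\]
Let $\mu=\sqrt{2D}$, $g=g(D)$, $p=\Pr[N>\mu]$ and $\zeta=\Delta(1+1/\mu)$. Then $\zeta\le2/K_2$, $\eta\le\min(1,\mu)$ and $\sigma\asymp\mu$. Until $K_1$ and $K_2$ are chosen, the implicit constants do not depend on them.

Let $\rho(y)$ be $0$ for $y\le D-\eta$, $1$ for $y\ge D+\eta$, and linear in between. By Lemma~\ref{lem:scores}(b) and a change of measure,
\begin{equation}\label{eq:window}
\Pr[\,|L_{-j}+y-D|\le\eta\,]\asymp e^{-D}\eta/\mu\qquad(|y|\le\Delta).
\end{equation}
The same holds with $L$ in place of $L_{-j}+y$. Define
\[
A=\E[(L-D)\rho(L)],\qquad p'=\E\rho(L).
\]
The function $\rho$ agrees with $\mathbf 1\{y>D\}$ outside $[D-\eta,D+\eta]$. Hence $A$ differs from $\E(L-D)_+$ by $O(e^{-D}\Delta^2/\mu)$, which is $O(e^{-D}\Delta/(1+\mu))$. Likewise $p'$ differs from $\Pr[L>D]$ by $O(e^{-D}\Delta/\mu)$. Since $G-D$ has the law of $\mu(N-\mu)$, Lemma~\ref{lem:scores}(c) and \eqref{eq:tails} yield
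\[
A=\mu T(\mu)(1+O(\zeta)),\qquad p'=p(1+O(\zeta)).
\]
Also $D+D'=\mu^2(1+O(\Delta))$. Fix $K_2$ so large that these three relative errors are at most $1/10$. Then
\[
g'=\frac{D+D'}A=g(1+O(\zeta)).
\]
Define
\[
F(y)=\frac{1+g'\rho(y)}{1+g'p'} .
\]
We have $\E F(L)=1$, and $\E[F(L)(L-D)]=0$ by the choice of $g'$. As $D\ge C$, this proves (i).

For (ii), note that \eqref{eq:tails} gives $g'/(1+g'p')\asymp\mu e^D$. The function $F_j$ is Lipschitz. By \eqref{eq:window}, for almost every $|y|\le\Delta$,
\[
F_j'(y)=\frac{g'}{1+g'p'}\cdot\frac{\Pr[\,|L_{-j}+y-D|\le\eta\,]}{2\eta}\ge\kappa,
\]
where $\kappa\in(0,1]$ is absolute. We have $\E F_j(\ell_j)=1$, and $-\Delta/2\le\E\ell_j\le0$ by Lemma~\ref{lem:scores}(a). It follows that
\begin{align*}
F_j(\Delta)-1&\ge\kappa(\Delta-\E\ell_j)\ge\kappa\Delta,\\
1-F_j(-\Delta)&\ge\kappa(\Delta+\E\ell_j)\ge\kappa\Delta/2 .
\end{align*}
Fix $K_1=2/\kappa$. Then $F_j(\Delta)\ge1+2\gamma\ge e^\gamma$ and $F_j(-\Delta)\le1-\gamma\le e^{-\gamma}$. This proves (ii).

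It remains to bound $F$ independently of $L$. The quantities $\ln(1+g')$ and $\ln(1+g'p')$ differ from $\ln(1+g)$ and $\ln(1+gp)$, respectively, by $O(\zeta\min(1,g))$. This is $O(\Delta)$ by \eqref{eq:small}. We may therefore take
\[
a=\frac{e^{-K\Delta}}{1+gp},\qquad b=\frac{e^{K\Delta}(1+g)}{1+gp}.
\]
By \eqref{eq:modulus}, $\ln(b/a)=\Psi(D)+2K\Delta\le\Psi(C)+O(\gamma)$.

\header\textbf{Case 2: $\gamma>\gamma_0$.} For a constant $K_3\ge1$, put
\[
\Delta=\gamma+K_3,\quad D=C+1+\eta,\quad a=\frac{e^{-6\Delta}}{2D}.
\]
Let $I=[D-\eta,D+\eta]$ and $w=\tP[L\in I]$, and define
\[
F(y)=a+(1-a)\,e^y\,\mathbf 1\{y\in I\}/w .
\]
Then $\E F(L)=1$. Both $aD'$ and $a(C+1)$ are at most $1/2$, so
\[
\E[F(L)L]\ge-aD'+(1-a)(C+1)\ge C .
\]
This proves (i). Next,
\[
F_j(y)=a+(1-a)\,e^y\,\frac{\tP[L_{-j}+y\in I]}w .
\]
By Lemma~\ref{lem:scores}(b), the last fraction lies in $[1/K_4,K_4]$ for $|y|\le\Delta$, where $K_4$ is absolute. Also $a\le e^{-\gamma}/2$. Fixing $K_3$ with $e^{K_3}\ge2K_4$ gives (ii).

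Finally, $1/w\lesssim1+\sigma\lesssim e^{3\Delta}\sqrt D$. So $F\le b$ for $b=Ke^{D+\eta+3\Delta}\sqrt D$, and
\[
\ln(b/a)\le C+\tfrac32\ln(1+C)+O(\Delta).
\]
Since $\gamma>\gamma_0$, we have $1\le\Delta\lesssim\gamma$. Equation~\eqref{eq:large} completes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{lem:trig}}\label{app:trig}

Consider two spaces of functions: bounded functions supported on $[-1,1]$, and real trigonometric polynomials with arbitrary real frequencies. No nonzero polynomial is orthogonal to either space under the normal law. Hence the map $F\mapsto(\E[F(N)N^m])_{m\le k}$ sends each space onto $\mathbb R^{k+1}$. An error in \eqref{eq:moments} can therefore be corrected from either space, by a function whose supremum norm tends to zero with the error.

The function $e^{\mu y-\mu^2/2}$ satisfies \eqref{eq:moments}. Truncate its values to $[1/n,n]$ for large $n$, and correct the small error on $[-1,1]$. The result is bounded above and away from zero. Thus $\Psi_k(C_0)<\infty$.

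Now take a nearly optimal $F$. Extend its restriction to a long interval centered at $0$ periodically, and take a Fej\'er mean of high order. This keeps the bounds on $F$ and changes its moments arbitrarily little. After a trigonometric correction, we obtain a real trigonometric polynomial
\[
F(y)=1+\sum_{\omega\in\Omega}\alpha_\omega e^{i\omega\mu y+\omega^2\mu^2/2}
\]
that satisfies \eqref{eq:moments} and takes values in an interval $[a,b]$ with $a>0$ and $\ln(b/a)\le\Psi_k(C_0)+\xi/2$. Since $\E F(N)=1$, we have $a\le1\le b$.

The monic Hermite polynomials $\mathrm{He}_m$ satisfy
\[
\E\,\mathrm{He}_m(N+\mu)=\mu^m,\qquad\E[e^{itN}\mathrm{He}_m(N)]=(it)^me^{-t^2/2}.
\]
Applying \eqref{eq:moments} to them gives \eqref{eq:alpha}. Lastly, for $0\le v\le\mu^2$,
\[
H(y,v)=\E F\big((y+\sqrt{\mu^2-v}\,N)/\mu\big)\in[a,b].
\]
This proves the lemma.\hfill$\square$

\end{document}
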